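# Kernel Contextual Bandits Below the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many kernel evaluations a kernelized contextual bandit needs to reach a given regret. With $C$ actions and horizon $T$, Nyström-based UCB compares every action with about $d_{\rm eff}$ anchor points, where $d_{\rm eff}$ is the effective dimension, and takes $\tilde O(CTd_{\rm eff}^2)$ time. We show that polynomially fewer comparisons suffice. Under the capacity condition with exponent $\alpha$, and for arbitrary contexts fixed in advance, the best regret achievable with $q$ evaluations per action and per round is, up to logarithmic factors,

$$Tq^{-\frac1{2\alpha}}+\min\Big\{T^{\frac{1+\alpha}2},\ \big(C^\alpha T^{1+2\alpha}\big)^{\frac1{2+2\alpha}}\Big\}.$$

This holds for all $C\ge2$, $T\geq 1$ and $q\ge1$. In particular, the regret of kernel UCB is reached in time $\tilde O(CTd_{\rm eff}^{1-\alpha})$, which is at most $\tilde O(CT^{1.172})$. This running time is optimal among algorithms that access the kernel through evaluations.

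## 1 Introduction

In a contextual bandit, an agent repeatedly receives a context, selects one of $C$ actions, and sees a noisy reward for that action only. Modeling the mean reward as an element of a reproducing kernel Hilbert space (RKHS) over context-action pairs gives regret guarantees for nonparametric rewards (Krause and Ong, 2011; Valko et al., 2013). The exact upper confidence bound (UCB) algorithms, however, cost $O(CT^3)$ over $T$ rounds.

The EK-UCB algorithm of Zenati et al. (2022) lowers this cost to $\tilde O(CTd_{\rm eff}^2)$ by growing a Nyström dictionary online. Under the capacity condition $d_{\rm eff}\le(T/\lambda)^\alpha$, they also give a trade-off: a dictionary of size $d\le T^{\alpha/(1+\alpha)}$ yields regret $\tilde O(Td^{(\alpha-1)/(2\alpha)})$. They ask whether the sharper regret of Valko et al. can be obtained efficiently. More broadly, one would like to know the best possible trade-off between regret and computation.

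It is natural to expect a barrier at $d_{\rm eff}$ kernel evaluations per action. Kernel ridge regression has such a barrier per data point (Fernández et al., 2019), and an optimistic agent seems to need the uncertainty of every action.

We show that there is no such barrier, and we identify the optimal trade-off. For regret $T\epsilon$, EK-UCB uses $d=\epsilon^{-2\alpha/(1-\alpha)}$ anchors and $d^2$ operations per action. The right cost per action is $m=\epsilon^{-2\alpha}=d^{1-\alpha}$. Our algorithm, Distilled Kernel Elimination (DKE), attains this number of kernel evaluations all the way down to the minimax regret. It attains this running time on the whole range of regrets covered by EK-UCB. Table 1 gives two cases. For example, when $\alpha=1/2$, regret $T^{5/6}$ costs $T^{1/6}$ operations per action instead of $T^{2/3}$.

| Algorithm | Regret | Kernel evaluations | Time |
|---|---|---|---|
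| Kernel UCB | $T^{\frac{1+3\alpha}{2+2\alpha}}$ | $CT^2$ | $CT^3$ |
| EK-UCB | $T^{\frac{1+3\alpha}{2+2\alpha}}$ | $CT^{1+\frac{\alpha}{1+\alpha}}$ | $CT^{1+\frac{2\alpha}{1+\alpha}}$ |
| **DKE** | $T^{\frac{1+3\alpha}{2+2\alpha}}$ | $CT^{1+\frac{\alpha(1-\alpha)}{1+\alpha}}$ (optimal) | $CT^{1+\frac{\alpha(1-\alpha)}{1+\alpha}}$ (optimal) |
| SupKernelUCB | $T^{\frac{1+\alpha}2}$ | $CT^2$ | $CT^3$ |
| **DKE** | $T^{\frac{1+\alpha}2}$ | $CT^{1+\alpha(1-\alpha)}$ (optimal) | $CT^{1+\alpha(1-\alpha)}+(C+T)T^{2\alpha}$ |

*Table 1: Guarantees under the capacity condition for contexts fixed in advance, without logarithmic factors.*

A single function of the RKHS can be approximated uniformly with $m$ anchors chosen for it. The difficulty is to explore within this budget. DKE tests the uncertainty of only a small random fraction of the actions. Many uncertain actions go unnoticed, but each of them had a known chance of being played. We prove that this is enough to predict all of them with a second, more strongly regularized ridge estimator. The resulting predictor is too expensive to run in every round. We run it in about $\epsilon^{-2}$ random rounds and use it to train a function with $m$ anchors, which does the routine work of eliminating actions.

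## 2 Related Work

Nyström approximations were brought to kernel bandits by Calandriello et al. (2019, 2020). Zenati et al. (2022) treat contexts with the incremental dictionary of Calandriello et al. (2017), and Iwazaki (2026) treats adversarial rewards. These methods all score actions against a dictionary whose size is of the order of the effective dimension. Jézéquel et al. (2019) and Li and Liao (2023) study the full-information problem. Like Li and Liao, we keep each observation with the projection in force when it arrived. Zhu et al. (2022) handle large action sets in a different model, with explicit features and an optimization oracle.

On the statistical side, SupKernelUCB (Valko et al., 2013) has regret $\tilde O(T^{(1+\alpha)/2})$. It uses the layered elimination scheme of Auer (2002) and Chu et al. (2011), which we also use. SquareCB (Foster and Rakhlin, 2020) with online kernel regression has regret $\tilde O(\sqrt C\,T^{(1+2\alpha)/(2+2\alpha)})$. Our rate is polynomially smaller than both when $C=T^c$ with $0<c<\alpha$. Jin (2026) shows that adaptive contexts are strictly harder than fixed ones, already for linear rewards, so we treat the two cases separately.

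Wenzel et al. (2021) prove that $n$ interpolation points adapted to a known target gain a factor $n^{-1/2}$ over target-independent points. This is the gap between $m$ and $d$. We obtain it with an unknown target, noisy bandit feedback, and inputs revealed online. Lower bounds on kernel evaluations are due to Cesa-Bianchi et al. (2015) and Fernández et al. (2019), and ours uses the same kind of block kernel.

Several of our tools are classical. The dictionary combines the linear dependence test of Engel et al. (2004) with residual sampling (Deshpande et al., 2006; Bhaskara et al., 2019). Variances are sketched as in Spielman and Srivastava (2011). The training of the small model is a form of model compression (Buciluă et al., 2006). It uses projected updates (Orabona et al., 2008) on randomly chosen rounds (Cesa-Bianchi et al., 2005).

## 3 Warm-up: Incremental Nyström Projections for a Single Function

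This section sets up the problem and presents the dictionary used in Section 4.

**Notations.** For $w$ in the RKHS $\mathcal H$ we write $w(s)=\langle w,\phi(s)\rangle$, where $\phi$ is the feature map. We set $\|w\|_V^2=\langle w,Vw\rangle$ for an operator $V$, and $\|g\|_A=\max_{s\in A}|g(s)|$ for a finite set $A$. The symbols $\lesssim$ and $\tilde O$ hide a constant and a power of $\log(CT)$, both depending only on $\alpha$ and $c_0$ below. We fix $\delta=(CT)^{-10}$. "With high probability" (w.h.p.) means outside an event of probability $O(CT^2\delta)$.

### 3.1 Setup

In round $t\le T$ the agent sees $x_t\in\mathcal X$, picks $a_t$ in a set $\mathcal A$ of $C\ge2$ actions, and receives $f(x_t,a_t)+\xi_t$. The noises are i.i.d., centered and 1-sub-Gaussian. The mean reward is $f(s)=\langle\theta^*,\phi(s)\rangle$ with $\|\theta^*\|\le1$, and the kernel satisfies $k(s,s)\le1$ for every pair $s=(x,a)$. The regret is

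$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{a}f(x_t,a)-f(x_t,a_t)\Big).$$

Contexts are *oblivious* if they form an arbitrary sequence fixed in advance. They are *adaptive* if they may depend on past actions and rewards.

We assume the *capacity condition* with known constants $\alpha\in(0,1)$ and $c_0\ge1$. For all $\lambda>0$ and every kernel matrix $K$ of $n$ pairs, repetitions allowed,

$$\operatorname{Tr}\big(K(K+\lambda I)^{-1}\big)\le c_0(n/\lambda)^\alpha.\tag{1}$$

The agent accesses the kernel by evaluating $k(s,s')$ on pairs whose contexts it has seen. A kernel evaluation, an exact arithmetic operation and a random draw each take unit time. Costs are measured in expectation.

For a target accuracy $\epsilon\in(0,1]$, define

$$\Lambda=T\epsilon^2,\qquad m=\epsilon^{-2\alpha},\qquad d_\infty=\epsilon^{-\frac{2\alpha}{1-\alpha}},\qquad d=\min\{d_\infty,\,C^\alpha m\}.$$

Here $d_\infty$ is the dictionary size of EK-UCB at regret $T\epsilon$, and its trade-off covers the range $\Lambda\ge d_\infty^2$. Distinguishing the cases $C\ge d_\infty$ and $C<d_\infty$ gives

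$$1\le m\le d,\qquad d=\big(\min\{C,d\}/\epsilon^2\big)^\alpha,\qquad d_\infty=(d_\infty/\epsilon^2)^\alpha.\tag{2}$$

The condition $\Lambda\ge d$ is equivalent to $T\epsilon\ge R^*$, where

$$R^*=\min\Big\{T^{\frac{1+\alpha}2},\ \big(C^\alpha T^{1+2\alpha}\big)^{\frac1{2+2\alpha}}\Big\}.$$

### 3.2 Algorithm: residual sampling

A *dictionary* consists of lists $Z_1,Z_2,\dots$ of pairs, initially empty. Their elements are the *anchors*, and $P$ is the orthogonal projection onto the span of the features of all anchors. Let $\tau_i=2^{-i}$.

> **Algorithm 1: Offer$(s,\mu,\tau)$**, for $\mu\ge1$ and $1/T\le\tau\le1$.
>
> For each $i\ge1$ with $2\tau_i>\tau$, independently with probability $2\tau_i/\mu$, *probe* $Z_i$. That is, compute the squared distance from $\phi(s)$ to the span of $\phi(Z_i)$, and append $s$ to $Z_i$ if it exceeds $\tau_i$.
>
> The offer is *accepted* if $s$ is appended to some list.

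Lists with a small threshold may be long, but they are rarely probed. Most offers need no kernel evaluation when $\mu$ is large.

### 3.3 Approximation analysis

**Lemma 3.1.** *Every kernel matrix of $n$ pairs satisfies $\log\det(I+K/\lambda)\le(c_0/\alpha)(n/\lambda)^\alpha$. Moreover, $|Z_i|\le c_1\tau_i^{-\alpha/(1-\alpha)}$ at all times, where $c_1$ depends only on $\alpha$ and $c_0$.*

**Proposition 3.2.** *Consider a bounded number of offers to one dictionary, each of which may depend on the whole past. Let $J$ be a set of at most $CT$ of these offers with common parameters $(\mu,\tau)$, where membership in $J$ is decided before the coins of the offer are drawn. Let $v_j=(I-P)\phi(s_j)$ be the residual just before offer $j$, and let $\bar v_j=v_j\mathbf 1\{\|v_j\|^2>\tau\}$. Then:*

*(a) $Y=\sum_{j\in J}\langle\theta^*,\bar v_j\rangle^2$ satisfies $\mathbb EY\le\mu$, and $Y\lesssim\mu$ w.h.p.*

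*(b) $\mathbb E\sum_{j\in J}\|\bar v_j\|^2\lesssim\mu^{1-\alpha}(\mathbb E|J|)^\alpha$.*

*(c) W.h.p., the number of accepted offers in $J$ is $\lesssim1+(|J|/\mu)^\alpha$.*

Part (a) controls only the direction $\theta^*$. In exchange, it holds along the changing projections, so past observations never have to be projected again. The proofs are in Appendix A.

## 4 Distilled Kernel Elimination

DKE has levels $\ell=0,\dots,\lfloor\log_2(1/\epsilon)\rfloor$, of widths $\Delta_\ell=2^{-\ell}$. In round $t$, level 0 receives the set $\{x_t\}\times\mathcal A$. A level either plays a pair from its set, which *ends* the round, or *passes* a nonempty subset to the next level. If the last level passes, any remaining pair is played. The levels share no data, and all steps use independent coins. We describe one level, of width $\Delta\in[\epsilon,1]$.

### 4.1 Two estimators with projections

The parameters are as follows, where $B$ is a sufficiently large polylogarithmic factor fixed in Appendix B.3. **For adaptive contexts, $d$ stands for $d_\infty$ throughout.**

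| Contexts | Requirement | $\lambda_1$ | $\lambda_2$ | $\beta^2$ | $\rho$ |
|---|---|---|---|---|---|
| oblivious | $\Lambda\ge d$ | $\max\{1,d/C\}$ | $m$ | $B$ | $d/(T\epsilon\Delta)$ |
| adaptive | $\Lambda\ge d^2$ | $\Lambda/d$ | $\Lambda/d$ | $B\Lambda/d$ | $0$ |

The requirement is assumed in all statements of this section. In both cases we set $p=\lambda_2/\Lambda$. One checks that $1\le\lambda_1\le\lambda_2$, that $p,\rho,1/\Lambda\le1$, and that $pd\le m$.

The level has a large dictionary $\mathcal Z$ with projection $P$. To *explore* a pair $s$ means to play it, record the feature $\psi=P\phi(s)$ with its reward $y$, call Offer$(s,\lambda_1,1/T)$ on $\mathcal Z$, and end the round. From the records $(\psi_j,y_j)$ we define, for $r\in\{1,2\}$,

$$V_r=\lambda_rI+\sum_j\psi_j\otimes\psi_j,\qquad\hat\theta_r=V_r^{-1}\sum_jy_j\psi_j,\qquad\sigma_r(s)=\|P\phi(s)\|_{V_r^{-1}}.$$

Let $\tilde\sigma$ be the sketch of $\sigma_1$ described in Section 4.3. A pair is *flagged* if $\beta\tilde\sigma(s)>\Delta$. The *teacher* is the function

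$$g(s)=\begin{cases}\hat\theta_1(s)&\text{if $s$ is not flagged,}\\ \hat\theta_2(s)&\text{if $s$ is flagged,}\end{cases}\qquad\text{clipped to }[-1,1].$$

Flags and teacher values are defined for all pairs, but are computed only when Algorithm 2 asks for them.

### 4.2 Learning with spot checks and distillation

The level also has a small dictionary $\mathcal Z'$ with projection $P'$, and a *student* $u$ in the range of $P'$, initially zero.

> **Algorithm 2: one round of one level**, on input $A$.
>
> 1. **Cover.** Call Offer$(s,\Lambda,\epsilon^2)$ on $\mathcal Z$ for each $s\in A$ in turn. At the first acceptance, play that pair, discard its reward, and end the round.
> 2. **Uniform exploration.** With probability $\rho$, explore a uniformly random pair of $A$.
> 3. **Spot check.** Select each $s\in A$ independently with probability $p$. If some selected pair is flagged, explore the first such pair.
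> 4. **Elimination.** Set $A'=\{s\in A:u(s)\ge\max_Au-4\Delta\}$.
> 5. **Distillation.** With probability $1/\Lambda$, compute $g$ on $A$ and find $s\in A$ maximizing $|u(s)-g(s)|$. If this value exceeds $\Delta$, set $u\leftarrow u-\epsilon\operatorname{sign}(u(s)-g(s))P'\phi(s)$ and then call Offer$(s,1,\epsilon^2)$ on $\mathcal Z'$.
> 6. Pass $A'$.

### 4.3 Implementation and complexity analysis

We work in the Gram–Schmidt basis of the anchors, skipping those that lie in the span of earlier ones. The coordinates of $P\phi(s)$ are $MK_{\mathcal Z}(s)$. Here $K_{\mathcal Z}(s)$ is the vector of kernel values between $s$ and the retained anchors, and $M$ is the inverse Cholesky factor of their kernel matrix. Writing $V_1=UU^\top$ in this basis, we set

$$\tilde\sigma(s)=\|GU^{-1}MK_{\mathcal Z}(s)\|.$$

The matrix $G$ has $h$ rows and independent $\mathcal N(0,1/h)$ entries. It is redrawn after every round that the level ends. By the chi-square tail bounds, some $h=O(\log(1/\delta))$ ensures that any fixed pair satisfies

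$$\sigma_1(s)/2\le\tilde\sigma(s)\le2\sigma_1(s)\tag{3}$$

with probability at least $1-\delta$. We store the product $GU^{-1}M$, so the cost of a flag is nearly linear in the number of anchors.

**Lemma 4.1.** *Let $N_{\mathcal Z}$ be the number of offers accepted by $\mathcal Z$, and $N$ the number of explorations. W.h.p.:*

*(a) Inequality (3) holds for every pair received by the level, in the round where it is received.*

*(b) $N_{\mathcal Z}\lesssim d$, and $\mathcal Z'$ has $\lesssim m$ anchors.*

*(c) $N\lesssim d/(\epsilon\Delta)$ for oblivious contexts, and $N\lesssim\Lambda/\Delta^2$ for adaptive ones.*

*In both cases, $\Delta\,\mathbb E[N_{\mathcal Z}+N]\lesssim T\epsilon$.*

**Proposition 4.2.** *For oblivious contexts, DKE makes $\lesssim CTm$ kernel evaluations and takes time*

$$\lesssim CTm+Cd^2+d^3/\epsilon^2.$$

*This time is $\lesssim CTm$ whenever $\Lambda\ge d^2$. For adaptive contexts, the time is $\lesssim CTm+Td^2$. In both cases the space is $\lesssim C+d^2$.*

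### 4.4 Regret analysis

Let $\mathcal P$ be the set of rounds that the level passes. Write $A_t$ for its input, and $g_t,u_t$ for the teacher and the student at step 4. The first lemma is the core of the analysis. It shows that the teacher is accurate on all of $A_t$, although few pairs of $A_t$ are checked.

**Lemma 4.3.** $\ \mathbb E\sum_{t\in\mathcal P}\big(\|g_t-f\|_{A_t}-\Delta\big)_+\lesssim T\epsilon$.

**Lemma 4.4.** $\ \mathbb E\sum_{t\in\mathcal P}\big(\|u_t-f\|_{A_t}-2\Delta\big)_+\lesssim T\epsilon$.

**Theorem 4.5.** *Assume (1), and let $\epsilon\in(0,1]$.*

*(a) For oblivious contexts and $T\epsilon\ge R^*$, DKE has regret $R_T\lesssim T\epsilon$ and makes $\lesssim CT\epsilon^{-2\alpha}$ kernel evaluations. If $T\epsilon\ge T^{\frac{1+3\alpha}{2+2\alpha}}$, its time is also $\lesssim CT\epsilon^{-2\alpha}$.*

*(b) For adaptive contexts and $T\epsilon\ge T^{\frac{1+3\alpha}{2+2\alpha}}$, DKE has regret $R_T\lesssim T\epsilon$ and takes time $\lesssim CT\epsilon^{-2\alpha}+Td_\infty^2$.*

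The proofs are in Appendix B. Substituting $\epsilon=T^{-(1-\alpha)/(2+2\alpha)}$ and $\epsilon=T^{-(1-\alpha)/2}$ in Theorem 4.5 and Proposition 4.2 gives the following.

**Corollary 4.6.** *For oblivious contexts and every $C\ge2$, DKE achieves:*

*(a) regret $\tilde O(T^{\frac{1+3\alpha}{2+2\alpha}})$ in time $\tilde O(CT^{1+\frac{\alpha(1-\alpha)}{1+\alpha}})$, where $\frac{\alpha(1-\alpha)}{1+\alpha}\le3-2\sqrt2<0.172$;*

*(b) regret $\tilde O(T^{\frac{1+\alpha}2})$ with $\tilde O(CT^{1+\alpha(1-\alpha)})$ kernel evaluations and $\tilde O((C+T)T^{2\alpha})$ additional time.*

Part (b) is the regret of SupKernelUCB, with at most $\tilde O(T^{1/4})$ evaluations per action and per round. Under (1), it answers the question of Zenati et al. (2022).

## 5 Lower Bounds

An *instance* consists of a kernel satisfying (1), a parameter $\theta^*$, a noise law and oblivious contexts, as in Section 3.1. An algorithm has *budget* $q$ if it makes at most $qCT$ kernel evaluations in expectation on every instance. Its memory and its other computations are unrestricted.

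**Theorem 5.1.** *There is $c_\alpha>0$ such that, for all $C\ge2$, $T\ge1$ and $q\ge1$, every algorithm with budget $q$ has, on some instance,*

$$R_T\ge c_\alpha\max\big\{Tq^{-1/(2\alpha)},\,R^*\big\}.$$

The proof is in Appendix C. The first term holds even for an agent that is told the mean rewards of all pairs from earlier rounds. It is therefore the cost of recognizing a good action, and Theorem 4.5 shows that exploration adds only logarithmic factors to it.

**Corollary 5.2.** *For all $C\ge2$, $T\ge1$ and $q\ge1$, the minimax regret with budget $q$ is $Tq^{-1/(2\alpha)}+R^*$, up to polylogarithmic factors in $CT$.*

Since an evaluation takes unit time, Theorem 5.1 also gives the optimality claims of Table 1.

## 6 Discussions

We have characterized the trade-off between regret and kernel evaluations for every number of actions. The effective dimension $d$ determines which regrets are attainable, through the condition $T\epsilon^2\ge d$. The cost per action is the smaller quantity $m=d/\min\{C,d\}^\alpha$.

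Some questions remain. For regrets below those of EK-UCB, our running time is optimal only when the terms $Cd^2$ and $d^3/\epsilon^2$ are dominated. In Corollary 4.6(b), this is the case when $\alpha\le(\sqrt5-1)/2$ and $C\ge T^{\alpha+\alpha^2}$. For adaptive contexts, we cover only the range of EK-UCB, with optimal time when $C\ge d_\infty^2/m$. DKE still stores $\tilde O(d)$ anchors, although it rarely consults most of them. Finally, the lower bound concerns general kernels accessed through evaluations, and particular kernels may admit faster methods.

---

# Appendix

Appendices A, B and C contain the proofs of Sections 3, 4 and 5, respectively.

## A Proofs of Section 3: Incremental Nyström Projections

### A.1 Proof of Lemma 3.1

The first claim follows from (1) and the identity

$$\log\det(I+K/\lambda)=\int_\lambda^\infty\operatorname{Tr}\big(K(K+zI)^{-1}\big)\frac{dz}z.$$

Now let $K$ be the kernel matrix of $Z_i$, and $n=|Z_i|$. Its determinant is the product of the squared distances of each feature to the span of its predecessors, so $\det(K/\tau_i)\ge1$. Applying $1+z\ge2\sqrt z$ to the eigenvalues gives $\det(I+K/\tau_i)\ge2^n$. Hence $n\log2\le(c_0/\alpha)(n/\tau_i)^\alpha$, which is the second claim. ∎

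### A.2 Proof of Proposition 3.2

Suppose $\bar v_j\ne0$, and choose $i\ge1$ with $\tau_i<\|v_j\|^2\le2\tau_i$. Then $2\tau_i>\tau$, and the distance from $\phi(s_j)$ to the span of $\phi(Z_i)$ is at least $\|v_j\|$. The offer is thus accepted whenever $Z_i$ is probed, so

$$\mathbb P(\text{offer $j$ is accepted}\mid\text{past})\ge\|\bar v_j\|^2/\mu.\tag{4}$$

*(a)* Let $X_j\in[0,1]$ be the increase of $\|P\theta^*\|^2$ during offer $j$. The projections are nested, so $\sum_JX_j\le1$. If $v_j\neq0$ and the offer is accepted, then $X_j=\langle\theta^*,v_j\rangle^2/\|v_j\|^2$. By (4),

$$\mathbb E[X_j\mid\text{past}]\ge\langle\theta^*,\bar v_j\rangle^2/\mu,$$

which gives $\mathbb EY\le\mu$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_j\big(\frac12\mathbb E[X_j\mid\text{past}]-X_j\big)$ is a supermartingale. Markov's inequality gives $Y\le2\mu(1+\log(1/\delta))$ with probability at least $1-\delta$.

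*(b)* Let $S_i$ be the number of probes of $Z_i$ by offers in $J$. By Lemma 3.1, the number of pairs that these offers append to $Z_i$ is at most

$$\min\big\{S_i,\ c_1\tau_i^{-\alpha/(1-\alpha)}\big\}\le c_1^{1-\alpha}(S_i/\tau_i)^\alpha.\tag{5}$$

We have $\mathbb ES_i\le2\tau_i\mathbb E|J|/\mu$, and at most $\log_2(2T)$ lists are used. By Jensen's inequality, the expected number of accepted offers in $J$ is $\lesssim(\mathbb E|J|/\mu)^\alpha$. We conclude with (4).

*(c)* Along $J$, the indicators that $Z_i$ is probed are i.i.d. Chernoff's bound, with a union bound over $i$ and over the values of $|J|$, gives $S_i\le4\tau_i|J|/\mu+O(\log(1/\delta))$ for all $i$, w.h.p. Apply the inequality in (5) to the first term, and sum over $i$. ∎

## B Proofs of Section 4: Distilled Kernel Elimination

We fix one level until Section B.5. Each dictionary accepts at most one offer per round, so the level always takes time $\lesssim CT^3$. The sum in Lemma 4.3 is at most $2T$, and $N_{\mathcal Z}+N\le 2T$. Events of probability $O(CT^2\delta)$ therefore contribute $\lesssim1$ to the expectations of these quantities.

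We use the elliptical potential inequality. If $\|\psi_j\|\le1\le\lambda$ and $W_j=\lambda I+\sum_{j'<j}\psi_{j'}\otimes\psi_{j'}$, then

$$\sum_j\|\psi_j\|^2_{W_j^{-1}}\le2\log\det\Big(I+\lambda^{-1}\sum_j\psi_j\otimes\psi_j\Big).\tag{6}$$

It follows from the matrix determinant lemma and $z\le2\log(1+z)$ on $[0,1]$. For the recorded features, the log-determinant is at most $N_{\mathcal Z}\log(1+T)$, because they span a space of dimension at most $N_{\mathcal Z}$.

### B.1 Proof of Lemma 4.1

*Step 1: The sketch.* Both $P$ and $V_1$ change only in rounds that the level ends, so they are constant while a given $G$ is in use. For oblivious contexts, the $CT$ pairs are deterministic. A union bound over them and over the at most $T$ sketches proves (a).

For adaptive contexts we have $\hat\theta_1=\hat\theta_2$, so $G$ affects the run only through step 3. After a draw of $G$, consider the fictitious continuation in which step 3 of this level never finds a flagged pair, all other randomness being unchanged. Its contexts are independent of $G$. They agree with the true contexts up to and including the next round that the level ends. The same union bound therefore applies.

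*Step 2: The small dictionary.* W.h.p., there are $\lesssim T/\Lambda=\epsilon^{-2}$ distillation rounds. By Proposition 3.2(c), $\mathcal Z'$ has $\lesssim\epsilon^{-2\alpha}=m$ anchors.

*Step 3: The large dictionary.* Step 1 of the algorithm probes only lists with $\tau_i>\epsilon^2/2$, so it has $\lesssim d_\infty$ acceptances by Lemma 3.1. It also has $\lesssim(CT/\Lambda)^\alpha=C^\alpha m$ acceptances w.h.p., by Proposition 3.2(c). Applying that proposition to the explorations as well, we get w.h.p.

$$N_{\mathcal Z}\lesssim d+(N/\lambda_1)^\alpha,\tag{7}$$

with a hidden factor that does not depend on $B$.

By (3), every pair explored in step 3 has $\sigma_1(s)>\Delta/(2\beta)$. Using (6) for these pairs, and Chernoff's bound for step 2, we get w.h.p.

$$N\lesssim1+\rho T+N_{\mathcal Z}\beta^2/\Delta^2.\tag{8}$$

For adaptive contexts, $(N/\lambda_1)^\alpha\le(T/\lambda_1)^\alpha=(d/\epsilon^2)^\alpha=d$. Thus $N_{\mathcal Z}\lesssim d$, again with a factor independent of $B$. Then (8) gives $N\lesssim\Lambda/\Delta^2$.

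For oblivious contexts, (8) and $\Delta\ge\epsilon$ give $N\lesssim(d+N_{\mathcal Z})/(\epsilon\Delta)$. Since $\lambda_1=d/\min\{C,d\}$, identity (2) gives $(\lambda_1\epsilon^2)^{-\alpha}=d^{1-\alpha}$. Substituting in (7),

$$d+N_{\mathcal Z}\lesssim d^{1-\alpha}(d+N_{\mathcal Z})^\alpha.$$

As $\alpha<1$, this yields $N_{\mathcal Z}\lesssim d$, and then $N\lesssim d/(\epsilon\Delta)$.

The last claim of the lemma follows from $d\le T\epsilon^2$ and $\epsilon\le\Delta\le1$. ∎

### B.2 Proof of Proposition 4.2

We store a Cholesky factor for each list, the matrix $M$ and its analogue for $\mathcal Z'$, Cholesky factors of $V_1$ and $V_2$, and the vector $\sum_jy_j\psi_j$. We also store the sketch, and the coefficients of $\hat\theta_1,\hat\theta_2,u$ on their anchors. The records themselves are not kept. Together with the current set $A$, this takes space $\lesssim C+d^2$.

A new basis vector is orthogonal to all earlier records. It therefore extends $V_r$ by a diagonal entry $\lambda_r$, and $\sum_j y_j\psi_j$ by a zero. A new record is a rank-one update. Each operation thus takes $\tilde O(d^2)$ time, including the recomputation of the coefficients and of the sketch. We now add up the costs on the event of Lemma 4.1.

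*Coins and elimination.* These cost $\lesssim CTm$.

*Spot checks.* In expectation at most $pCT$ flags are computed, at cost $\lesssim d$ each. Since $pd\le m$, the total is $\lesssim CTm$.

*Distillation.* In expectation there are at most $\epsilon^{-2}$ such rounds, each costing $\lesssim Cd+m^2$. Since $m\le d\le T\epsilon^2$, the total is $\lesssim CT+Tm$.

*Probes in step 1.* In expectation, $Z_i$ is probed at most $2\tau_iC/\epsilon^2$ times. A probe makes $\lesssim d$ evaluations, so the total is $\lesssim Cd/\epsilon^2\le CT$ evaluations. A probe takes time $\lesssim\min\{d,\tau_i^{-\alpha/(1-\alpha)}\}^2$. For $\tau\in(0,1]$,

$$\tau\min\{d,\tau^{-\alpha/(1-\alpha)}\}^2\le\max\{1,d^{3-1/\alpha}\}.$$

Indeed, the left side increases up to $\tau=d^{1-1/\alpha}$ and is monotone afterwards. By (2), $d^{1/\alpha}\ge\min\{C,d\}/\epsilon^2$. The total time is therefore $\lesssim C/\epsilon^2+Cd^2+d^3$.

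*Rounds ended by the level.* There are at most $\min\{T,N_{\mathcal Z}+N\}$ of them. Each needs $\lesssim d$ evaluations and $\lesssim d^2$ time. For oblivious contexts, this gives $\lesssim Td\le CTm$ evaluations and $\lesssim d^3/\epsilon^2$ time. For adaptive contexts, it gives $\lesssim Td^2$ time.

Finally, if $\Lambda\ge d^2$, then $Cd^2\le CT$ and $d^3/\epsilon^2\le Td$. For oblivious contexts we also have $Td\le CTm$. Summing over the $O(\log(2T))$ levels proves the proposition. ∎

### B.3 Proof of Lemma 4.3

*Step 1: Error decomposition.* Let $s_j$ be the $j$-th explored pair, $v_j=\phi(s_j)-\psi_j$ its residual, and $\zeta_j=\langle\theta^*,v_j\rangle$. Then $y_j=\langle\theta^*,\psi_j\rangle+\zeta_j+\xi_j$, where $\xi_j$ is the noise of that round. The residuals with $\|v_j\|^2\le1/T$ contribute at most 1 to $\sum_j\zeta_j^2$. Proposition 3.2(a) thus gives

$$\mathbb E\sum_j\zeta_j^2\le2\lambda_1,\qquad\text{and}\qquad\sum_j\zeta_j^2\lesssim\lambda_1\ \text{ w.h.p.}\tag{9}$$

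Let $\bar\theta_r=V_r^{-1}\sum_j(y_j-\xi_j)\psi_j$. Since $\hat\theta_r$ lies in the range of $P$, we have $\hat\theta_r(s)-f(s)=b_r(s)+\nu_r(s)-\zeta(s)$, where

$$b_r(s)=\langle\bar\theta_r-\theta^*,P\phi(s)\rangle,\quad\nu_r(s)=\langle\hat\theta_r-\bar\theta_r,P\phi(s)\rangle,\quad\zeta(s)=\langle\theta^*,(I-P)\phi(s)\rangle.$$

These functions, like $\sigma_r$, are always taken in the state at the start of the round under consideration. Let $H_t\subseteq A_t$ be the set of flagged pairs. Clipping cannot increase the error, so

$$\big(\|g_t-f\|_{A_t}-\Delta\big)_+\le\max_{A_t}|\zeta|+\max_{A_t\setminus H_t}\big(|b_1+\nu_1|-\Delta\big)_++\max_{H_t}|b_2+\nu_2|,\tag{10}$$

where an empty maximum is zero.

In a passed round, all of $A_t$ was offered in step 1 and $P$ did not change. By Proposition 3.2(a) for these offers and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{t\in\mathcal P}\max_{A_t}|\zeta|\le T\epsilon+\sqrt{T\Lambda}=2T\epsilon.$$

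It remains to bound the last two terms of (10).

*Step 2: Errors on explored pairs.* Consider ridge regression with parameter $\lambda\ge1$ on the features $\psi_j$ and labels $\langle\theta^*,\psi_j\rangle+z_j$. Let $\theta_j$ be the estimate after $j$ points. Put $e_j=\langle\theta_{j-1}-\theta^*,\psi_j\rangle$ and $w_j=\|\psi_j\|^2_{W_j^{-1}}\le1$.

After $n$ points, the ridge objective at $\theta$ equals its minimum plus $\|\theta-\theta_n\|^2_{W_{n+1}}$. Point $j$ raises the minimum by $(e_j-z_j)^2/(1+w_j)$ (see Zhdanov and Kalnishkan, 2010). Evaluating the objective at $\theta^*$ gives

$$\|\theta_n-\theta^*\|^2_{W_{n+1}}+\sum_{j\le n}\frac{(e_j-z_j)^2}{1+w_j}=\lambda\|\theta^*\|^2+\sum_{j\le n}z_j^2.\tag{11}$$

In particular, $\sum_j e_j^2\le4\lambda+6\sum_j z_j^2$. Taking $z_j=\zeta_j$ and using (9), we obtain

$$\mathbb E\sum_jb_r(s_j)^2\le16\lambda_r,\qquad\text{and w.h.p., at all times,}\quad|b_1|\lesssim\sqrt{\lambda_1}\,\sigma_1.\tag{12}$$

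Next take $z_j=\zeta_j+\xi_j$. Given the past, $\xi_j$ is centered with variance at most 1. Taking expectations in (11) gives

$$\mathbb E\sum_j\frac{(e_j-\zeta_j)^2}{1+w_j}\le\lambda+\mathbb E\sum_j\zeta_j^2+\mathbb E\sum_jw_j.$$

With (6), (9) and Lemma 4.1, this yields

$$\mathbb E\sum_j\big(b_2(s_j)+\nu_2(s_j)\big)^2\lesssim\lambda_2+d.\tag{13}$$

*Step 3: From explored pairs to all pairs.* Condition on everything up to the start of step 2 in round $t$, including the sketch. This determines $H_t$, and the round is passed with probability $\pi_t=(1-\rho)(1-p)^{|H_t|}$.

Once step 3 is reached, a pair of $H_t$ is explored there if it is the only selected pair of $H_t$. Each pair of $H_t$ is thus explored in step 3 with probability at least $p\pi_t$. Each pair of $A_t$ is explored in step 2 with probability at least $\rho/C$.

Let $F_t$ be any nonnegative functions determined by the conditioning, and let $t_j$ be the round of exploration $j$. We conclude that

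$$\mathbb E\sum_{t\in\mathcal P}\sum_{s\in H_t}F_t(s)\le\frac1p\,\mathbb E\sum_{j\text{ from step 3}}F_{t_j}(s_j),\tag{14}$$

$$\mathbb E\sum_{t\in\mathcal P}\sum_{s\in A_t}F_t(s)\le\frac C\rho\,\mathbb E\sum_{j}F_{t_j}(s_j)\qquad\text{if }\rho>0.\tag{15}$$

*Step 4: Adaptive contexts.* We use Theorem 1 of Abbasi-Yadkori et al. (2011). It states that, for predictable vectors $\psi_j$ in finite dimension and conditionally 1-sub-Gaussian $\xi_j$, with probability at least $1-\delta$ and at all times,

$$\Big\|\sum_j\xi_j\psi_j\Big\|^2_{V_1^{-1}}\le2\log(1/\delta)+\log\det(V_1/\lambda_1).$$

It applies because the Gram–Schmidt coordinates of the $\psi_j$ form a predictable sequence in $\mathbb R^T$. W.h.p., the right side is $\lesssim d\le\lambda_1$. Together with (12), this gives $|b_1+\nu_1|\lesssim\sqrt{\lambda_1}\sigma_1$, with a factor independent of $B$.

By (3), an unflagged pair has $\sigma_1\le2\Delta/\sqrt{B\lambda_1}$. For a large enough polylogarithmic $B$, the second term of (10) therefore vanishes w.h.p. For the third term, (13) and (14) give

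$$\mathbb E\sum_{t\in\mathcal P}\max_{H_t}|b_2+\nu_2|^2\lesssim\lambda_2/p=\Lambda.$$

By Cauchy–Schwarz, its contribution is $\lesssim\sqrt{T\Lambda}=T\epsilon$. This settles the adaptive case. From now on, the contexts are oblivious.

*Step 5: Independence.* We may give each level its own i.i.d. noise sequence, used in the rounds that it ends, without changing the law of the run. The inputs of our level depend only on the contexts and on the coins and noises of earlier levels. Steps 1 to 3 never use a reward or the student.

Hence $P$, the exploration rounds and the features $\psi_j$ are independent of the noise sequence of our level. Conditionally on them and on the inputs, $\nu_r(s)=\sum_j\xi_j\langle\psi_j,V_r^{-1}P\phi(s)\rangle$ is sub-Gaussian with variance proxy at most $\sigma_r(s)^2$. So, w.h.p.,

$$|\nu_r(s)|\le\sqrt{2\log(2/\delta)}\;\sigma_r(s)\qquad\text{for all }t,\ s\in A_t,\ r\in\{1,2\}.\tag{16}$$

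*Step 6: Unflagged pairs.* These have $\sigma_1\le2\Delta/\sqrt B$ by (3). For $B$ large enough, (16) gives $|\nu_1|\le\Delta/2$.

If $C\ge d$, then $\lambda_1=1$, and (12) gives $|b_1|\le\Delta/2$ for $B$ large enough. The second term of (10) then vanishes w.h.p.

If $C<d$, then $C\lambda_1=d$. We use $(|b_1|-\Delta/2)_+\le b_1^2/\Delta$. By (15) and (12),

$$\mathbb E\sum_{t\in\mathcal P}\sum_{s\in A_t}\frac{b_1(s)^2}\Delta\le\frac{16C\lambda_1}{\rho\Delta}=16T\epsilon.$$

*Step 7: Flagged pairs.* For the bias, (14) and (12) give

$$\mathbb E\sum_{t\in\mathcal P}\max_{H_t}b_2^2\le16\lambda_2/p=16\Lambda.\tag{17}$$

For the noise, summing over $H_t$ would be too costly, and we follow only the worst pair. Let $s_t^\circ$ be the first maximizer of $\sigma_2$ over $H_t$. Let $J$ be the set of step-3 explorations with $s_j=s^\circ_{t_j}$. Since $s_t^\circ$ is selected with probability $p$, we have $\mathbb E|J|\le pT$. Inequality (14) with $F_t(s)=\sigma_2(s)^2\mathbf 1\{s=s_t^\circ\}$ gives

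$$\mathbb E\sum_{t\in\mathcal P}\max_{H_t}\sigma_2^2\le\frac1p\,\mathbb E\sum_{j\in J}\sigma_2(s_j)^2.\tag{18}$$

Removing from $V_2$ the records outside $J$ can only increase $\sigma_2$, so (6) applies to $J$ alone. Moreover, $\psi_j\otimes\psi_j\preceq2\phi(s_j)\otimes\phi(s_j)+2v_j\otimes v_j$. For positive semidefinite $X,X'$ of finite rank, $\log\det(I+X+X')\le\log\det(I+X)+\operatorname{Tr}X'$. With Lemma 3.1, these facts give

$$\sum_{j\in J}\sigma_2(s_j)^2\le\frac{2c_0}\alpha\Big(\frac{2|J|}{\lambda_2}\Big)^\alpha+\frac4{\lambda_2}\sum_{j\in J}\|v_j\|^2.$$

Membership in $J$ is decided before $s_j$ is offered as an explored pair. Proposition 3.2(b) therefore gives $\mathbb E\sum_J\|v_j\|^2\lesssim1+\lambda_1^{1-\alpha}(pT)^\alpha$. By Jensen's inequality and $\lambda_1\le\lambda_2$,

$$\mathbb E\sum_{j\in J}\sigma_2(s_j)^2\lesssim1+(pT/\lambda_2)^\alpha=1+\epsilon^{-2\alpha}\le2m.$$

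The right side of (18) is thus $\lesssim m/p=\Lambda$. By (16), (17) and Cauchy–Schwarz, the third term of (10) contributes $\lesssim\sqrt{T\Lambda}=T\epsilon$. ∎

### B.4 Proof of Lemma 4.4

For $t\in\mathcal P$, let $L_t(w)=(\|w-g_t\|_{A_t}-\Delta)_+$. Let $\mathcal D\subseteq\mathcal P$ be the set of rounds in which the teacher is computed. In a round of $\mathcal D$ without an update, $L_t(u_t)=0$.

Consider a round with an update at the pair $s$. Let $\chi$ be the sign used, $v=(I-P')\phi(s)$ the residual, and $u_t^+$ the new student. We have $L_t(u_t)=\chi(u_t(s)-g_t(s))-\Delta$ and $L_t(\theta^*)\ge\chi(f(s)-g_t(s))-\Delta$. Since $u_t$ is orthogonal to $v$,

$$\begin{aligned}L_t(u_t)-L_t(\theta^*)&\le\chi\langle u_t-\theta^*,P'\phi(s)\rangle+|\langle\theta^*,v\rangle|\\&\le\frac{\|u_t-\theta^*\|^2-\|u_t^+-\theta^*\|^2}{2\epsilon}+\frac\epsilon2+\epsilon+|\langle\theta^*,\bar v\rangle|.\end{aligned}$$

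We sum over the updates. We have $\mathbb E|\mathcal D|\le\epsilon^{-2}$, and Proposition 3.2(a) applies to $\mathcal Z'$ with $\mu=1$. By Cauchy–Schwarz,

$$\mathbb E\sum_{t\in\mathcal D}\big(L_t(u_t)-L_t(\theta^*)\big)\le\frac1{2\epsilon}+\frac{3\epsilon}2\,\mathbb E|\mathcal D|+\sqrt{\mathbb E|\mathcal D|}\le\frac3\epsilon.$$

Each passed round joins $\mathcal D$ with probability $1/\Lambda$, by a coin drawn after $L_t$ and $u_t$ are determined. The same expected sum over $\mathcal P$ is therefore at most $3\Lambda/\epsilon=3T\epsilon$.

Finally, $(\|u_t-f\|_{A_t}-2\Delta)_+\le L_t(u_t)+L_t(\theta^*)$, and Lemma 4.3 states that $\mathbb E\sum_{\mathcal P}L_t(\theta^*)\lesssim T\epsilon$. ∎

### B.5 Proof of Theorem 4.5

The conditions on $T\epsilon$ in the theorem are equivalent to $\Lambda\ge d$ and $\Lambda\ge d_\infty^2$. The costs thus follow from Proposition 4.2, and it remains to bound the regret.

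*Step 1: One elimination.* Suppose a level of width $\Delta$ receives $A$ and passes $A'$. Let $\eta=(\|u-f\|_A-2\Delta)_+$. Let $s^*$ maximize $f$ on $A$, and let $\hat s\in A'$ maximize $u$ on $A$.

If $s^*\notin A'$, then $u(\hat s)>u(s^*)+4\Delta$, so $f(\hat s)\ge f(s^*)-2\eta$. In all cases, $\max_{A'}f\ge\max_Af-2\eta$. Furthermore, every $s\in A'$ has $u(s)\ge u(s^*)-4\Delta$, and hence $f(s)\ge\max_Af-8\Delta-2\eta$.

*Step 2: Summing over levels.* Write $\eta_{t,\ell}$ for the value of $\eta$ at level $\ell$ in round $t$, and set it to zero if the level does not pass that round. By Step 1, a pair received by level $\ell$ has instantaneous regret at most

$$16\Delta_\ell+2\sum_{\ell'<\ell}\eta_{t,\ell'}.$$

For $\ell=0$ this holds because $|f|\le1$. A pair passed by the last level has regret at most $16\epsilon+2\sum_{\ell}\eta_{t,\ell}$. Level $\ell$ ends at most $N^{(\ell)}_{\mathcal Z}+N^{(\ell)}$ rounds. Hence

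$$R_T\le16T\epsilon+\sum_\ell\Big(16\Delta_\ell\,\mathbb E\big[N^{(\ell)}_{\mathcal Z}+N^{(\ell)}\big]+2\,\mathbb E\sum_t\eta_{t,\ell}\Big)\lesssim T\epsilon,$$

by Lemmas 4.1 and 4.4. ∎

## C Proofs of Section 5: Lower Bounds

### C.1 Proof of Theorem 5.1

Both constructions assign to each pair a *type* in $\{1,\dots,D\}$. Its feature is $\kappa$ times the corresponding basis vector of $\mathbb R^D$, where $\kappa^2=D^{1-1/\alpha}\le1$. A kernel evaluation then reveals only whether two pairs have the same type. Condition (1) holds for every assignment, since

$$\operatorname{Tr}\big(K(K+\lambda I)^{-1}\big)\le\min\{D,n\kappa^2/\lambda\}\le D^{1-\alpha}(n\kappa^2/\lambda)^\alpha=(n/\lambda)^\alpha.$$

It suffices to bound the average regret over a random instance.

**The computational term.**

*Step 1: The instance.* Let $h=\lceil32q\rceil$ and $D=16h$. Call $8h$ types good and the other $8h$ bad. Let $\theta^*$ be the unit vector with equal positive coordinates on the good types and zero on the bad ones. A good pair has mean reward $\gamma=\sqrt2\,D^{-1/(2\alpha)}$.

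Take $x_t=t$. Let $Q$ be the law under which the $C$ pairs of a round have independent uniform bad types. Let $Q_a$ be the same law, except that action $a$ has a uniform good type. Independently in each round, draw the types from $\frac12Q+\frac1{2C}\sum_aQ_a$.

*Step 2: One round.* Fix $t$, the random seed of the algorithm, and the types and noises of earlier rounds. Let $E_t$ be the number of evaluations made between the arrival of $x_t$ and the choice of $a_t$. Let $E_{t,a}$ count those that compare $(t,a)$ with another pair, so that $\sum_aE_{t,a}\le2E_t$.

Fix $a$. Couple $Q$ and $Q_a$ by using the same types for the other actions. Let $\omega$ be the bad type and $\omega'$ the good type given to $a$. Consider a third run, in which every comparison of $(t,a)$ with another pair returns zero. Stop it when it chooses an action or requests an $(h+1)$-th such comparison. This run does not depend on $(\omega,\omega')$.

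The pairs that it compares with $(t,a)$ have at most $h$ types in total. With probability at least $1-h/(8h)=7/8$, neither $\omega$ nor $\omega'$ is among them. On that event, if $E_{t,a}\le h$ in the run under $Q$, then the three runs coincide. Therefore

$$Q_a(a_t=a)\le Q(a_t=a)+Q(E_{t,a}>h)+\tfrac18.$$

Averaging over $a$ and using Markov's inequality,

$$\frac1C\sum_aQ_a(a_t=a)\le\frac1C+\frac{2\,\mathbb E_QE_t}{Ch}+\frac18.$$

*Step 3: All rounds.* Since $Q$ has weight $1/2$ in the mixture, $\mathbb E_QE_t\le2\mathbb EE_t$. We now average over the seed, the past and $t$, and use $\sum_t\mathbb EE_t\le qCT$. When a good action is present, it is chosen with average probability at most

$$\frac12+\frac{4q}h+\frac18\le\frac34.$$

A good action is present with probability $1/2$. The regret is thus at least $\gamma T/8\ge c_\alpha Tq^{-1/(2\alpha)}$.

**The statistical term.** We adapt the argument of Auer et al. (2002). Take $\epsilon=R^*/T$ and $d=\min\{d_\infty,C^\alpha m\}$, so that $d=T\epsilon^2\le T$. Set

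$$b=\min\{C,\lceil d\rceil+1\}\ge2,\qquad S=\lceil d/b\rceil\le T,\qquad D=bS\in[d,4d].$$

There are $S$ contexts. Each has $b$ types of its own, every one of which is assigned to at least one action. Each context is shown for $n=\lfloor T/S\rfloor\ge T/(2S)$ consecutive rounds. Any remaining rounds have nonnegative regret and are ignored.

The noise is standard Gaussian. Independently in each context, one uniformly chosen type has mean $\gamma=2^{-1-1/\alpha}\epsilon\le\epsilon/4$, and the others have mean zero. This is a valid instance because, by (2),

$$\|\theta^*\|^2=\frac{S\gamma^2}{\kappa^2}=\frac{\gamma^2D^{1/\alpha}}b\le\frac{\epsilon^2d^{1/\alpha}}{4b}=\frac{\min\{C,d\}}{4b}\le1.$$

Fix a context and the good types of the others. Let $n_j$ be the number of plays of its type $j$ during its $n$ rounds. Write $\mathbb E_j$ for the expectation when type $j$ is good, and $\mathbb E_0$ for the expectation when none is. Up to the end of these rounds, the Kullback–Leibler divergence of the law with no good type from the law with good type $j$ is $\gamma^2\mathbb E_0n_j/2$. Pinsker's inequality gives

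$$\mathbb E_jn_j\le\mathbb E_0n_j+\frac{n\gamma}2\sqrt{\mathbb E_0n_j}.$$

We average over $j$, using $\sum_j n_j=n$ and $n\gamma^2/b\le T\gamma^2/D\le1/16$:

$$\frac1b\sum_j\mathbb E_jn_j\le\frac nb+\frac{n\gamma}2\sqrt{\frac nb}\le\frac{5n}8.$$

Summing over the contexts, the regret is at least $\frac38\gamma nS\ge\frac3{16}\gamma T\ge c_\alpha R^*$. ∎

### C.2 Proof of Corollary 5.2

The lower bound is Theorem 5.1. For the upper bound, Theorem 4.5(a) provides a polylogarithmic $q_0\ge1$ such that DKE has budget $q_0\epsilon^{-2\alpha}$. If $q\ge q_0$, run DKE with

$$\epsilon=\max\big\{(q/q_0)^{-1/(2\alpha)},\ R^*/T\big\}.$$

Its budget is at most $q$, and its regret is $\lesssim Tq^{-1/(2\alpha)}+R^*$. If $q<q_0$, playing a fixed action needs no evaluation and has regret at most $2T\lesssim Tq^{-1/(2\alpha)}$. ∎
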